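# Fair Fog-to-Fog Cooperation Can Fade Along a Line of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fog-to-fog (f2f) cooperation, a busy fog node offers a new task to another node, which, if idle, accepts it with its own cooperation probability. Cooperation is fair when each node accepts as many tasks as it offloads. We ask how much fair cooperation can gain when $N$ single-server nodes lie on a line and probe only their neighbors. The answer involves the signed area of a polygon drawn by the loads. We call a load pattern *tilted* when this area is large enough in an explicit sense; for example, any three distinct loads become tilted when scaled to light traffic. If the loads repeat a tilted pattern, the best total gain is $C\ln N+O(1)$, with $C$ explicit. A ring made of whole copies of the same pattern gains order $N$. If the loads are i.i.d., bounded away from zero and infinity, and their support contains the entries of a tilted pattern, then the best gain divided by $\sqrt N$ converges in law to an explicit functional of Brownian motion.

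**Fog computing; fair cooperation; loss networks; network topology**

## I. Introduction

Mtibaa [1] models competing fog providers as $N$ servers. Node $i$ receives tasks as a Poisson process of rate $\lambda_i$, its load, and execution times are exponential with mean one. If node $i$ is busy when a task arrives, it probes a random node $j$. An idle node $j$ accepts with probability $p_j$. Tasks that are not accepted go to the cloud. For two nodes with $\lambda_1\ge\lambda_2$, the best fair choice is $p_1=1$, $p_2=(\lambda_2/\lambda_1)^2$ [1, Theorem 1]. Thus $\lambda_i^2/p_i$ is the same at both nodes.

**Why a line?** In [1] the nodes form a full mesh. Fog nodes along a road or a railway may be able to reach only their two neighbors quickly. Each adjacent pair could profit from the two-node agreement, so one expects a total gain proportional to $N$. We show that this can fail. The neighbors of a pair slightly perturb its square law, and fairness makes these perturbations add up along the line.

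**How much can be gained?** Let $b_i(\mathbf p)$ be the fraction of node $i$'s tasks sent to the cloud. Without cooperation it equals $b_i^0=\lambda_i/(1+\lambda_i)$. Let $R_i^{in}$ and $R_i^{out}$ be the rates at which node $i$ accepts and offloads tasks. We study

$$
W_N=\max\big\{W(\mathbf p):\ \mathbf p\in[0,1]^N,\ R_i^{in}=R_i^{out}\ \ \forall i\big\},
\qquad W(\mathbf p)=\sum_i\lambda_i\big(b_i^0-b_i(\mathbf p)\big).
$$

This is the largest amount of traffic that fair cooperation can keep out of the cloud.

The contributions are the following.

1. We derive an exact identity for the change of $\lambda_i^2/p_i$ across a link of the line (Property 3).
2. For loads repeating a tilted pattern (Definition 2), we show that $W_N=C\ln N+O(1)$ (Theorem 1). The gain is of order $N$ if the line is cut into pairs, or if it has whole periods and is closed into a ring (Property 2).
3. For i.i.d. loads in a compact subinterval of $(0,\infty)$, whose support contains the entries of a tilted pattern, we find the limit law of $W_N/\sqrt N$ (Theorem 2).

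Section II reviews related work. Section III contains the model, the results and their proofs. Section IV discusses their limits.

## II. Related Work

The closest work is [1], which solves the fair problem for two nodes and treats larger meshes numerically. Beraldi, Alnuweiri and Mtibaa [2] find fair cooperation probabilities numerically in a model with infinitely many nodes. Nandigam et al. [3] characterize efficient partial sharing between two multi-server providers. None of these works has a spatial structure.

Fricker et al. [4] study offloading between neighboring data centers, including a ring, with given forwarding probabilities and no reciprocity constraint. Bonald, Comte and Mathieu [5] compare server pools on a line and on a ring; there the difference is a border effect that fades in large systems. Dandekar et al. [6] show that credit networks perform poorly on lines, because payments between distant nodes must cross many links. In our setting each task crosses at most one link. The long-range effect comes from fairness alone, and we know of no earlier result of this kind.

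Our tools are classical. The Markov chain is a contact process with spontaneous infection [7], to which we apply Harris's correlation inequality [8]. For random loads we use Gordin's martingale decomposition [9], a Lyapunov function in the style of Lamperti [10], and Loynes's monotonicity argument [11].

## III. Fog-to-Fog Cooperation Between Neighbors

### A. Cooperative Model

The nodes form a line, a ring or a full mesh, and a busy node probes a uniformly random neighbor. On the mesh this is the model of [1]. All loads lie in a fixed interval $[\alpha,\beta]$ with $\alpha>0$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on this interval and on the load pattern or load distribution. They never depend on $N$, on the node, or on $\mathbf p$.

Let $X_j=1$ if node $j$ is busy, and $X_j=0$ otherwise. Then $X_j$ jumps from 1 to 0 at rate 1, and from 0 to 1 at rate $\lambda_j+p_j\sum_{i\sim j}\lambda_iX_i/\deg i$. Write $\pi$ for the stationary law and $\pi^0$ for the product law obtained when $\mathbf p=0$. Node $i$ offloads to its neighbor $j$ at rate

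$$
a_{ij}=\frac{\lambda_ip_j}{\deg i}\,\pi(X_i=1,X_j=0).
$$

Thus $R_i^{out}=\sum_ja_{ij}$ and $R_i^{in}=\sum_ja_{ji}$.

**Definition 1 (Fair vector).** A vector $\mathbf p\in[0,1]^N$ is *fair* if $R_i^{in}=R_i^{out}=:R_i$ for all $i$.

Put $x_i=\pi(X_i=1)$. Counting the tasks executed at node $i$ gives $x_i=\lambda_i(1-x_i)+R_i^{in}$. Counting its tasks executed in the fog gives $\lambda_i(1-b_i)=\lambda_i(1-x_i)+R_i^{out}$. For a fair vector, therefore,

$$
x_i=\lambda_i(1-b_i)=\frac{\lambda_i+R_i}{1+\lambda_i}\le\min(1,\lambda_i),
\qquad W(\mathbf p)=\sum_i\frac{R_i}{1+\lambda_i}.\tag{1}
$$

In particular $b_i\le b_i^0$, so the fair vectors are exactly those meeting the constraints of Problem $\mathcal P$ in [1].

We need two facts about $\pi$. Let $\tau_j=p_j\sum_{i\sim j}\lambda_i/\deg i$, which is at most $2\beta$. For disjoint sets of nodes $A$ and $B$,

$$
\prod_{j\in A}\frac{\lambda_j}{1+\lambda_j}\prod_{j\in B}\frac1{1+\lambda_j+\tau_j}
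\le\pi(X_A=1,X_B=0)\le
\prod_{j\in A}\frac{\lambda_j+\tau_j}{1+\lambda_j+\tau_j}\prod_{j\in B}\frac1{1+\lambda_j}.\tag{2}
$$

To see this, give node $j$ independent Poisson clocks for departures, for its own arrivals, and for offers from each neighbor $i$. The offer clock has rate $p_j\lambda_i/\deg i$ and makes $j$ busy if $i$ is busy. Let $\underline X_j$ ignore all offer clocks, and let $\overline X_j$ obey them whatever the state of $i$. Then $\underline X\le X\le\overline X$, and the pairs $(\underline X_j,\overline X_j)$ are independent. This gives (2).

Second, Harris [8] proved that a monotone Markov chain on a finite partially ordered set, jumping only between comparable states, preserves positive correlations. Our chain is of this type. Hence an increasing event and a decreasing event are nonpositively correlated under $\pi$.

**Property 1.**

(a) For each $s\in(0,1]$ there is a fair vector with $\max_ip_i=s$. On a ring whose loads have period $k$ dividing $N$, it can be chosen with period $k$.

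(b) For a fair vector, $c\,\bar p_i\le p_i\le C\,\bar p_i$, where $\bar p_i$ is the average of $\mathbf p$ over the neighbors of $i$. In particular, a nonzero fair vector is positive.

*Proof.* (a) We use a renormalized form of the iteration in [1]. For $y$ in the probability simplex, take $\mathbf p=sy/\max_i y_i$. For $i\sim j$ set $f_{ij}=\lambda_i\pi(X_i=1,X_j=0)/\deg i>0$. The equations $\sum_jf_{ij}y'_j=y'_i\sum_jf_{ji}$ are the balance equations of an irreducible chain. They have a unique solution $y'$ in the simplex, continuous in $y$. Brouwer's theorem gives a fixed point, and the corresponding $\mathbf p$ is fair. On the ring, the map preserves the convex set of $k$-periodic vectors.

(b) By (2), $\pi(X_i=1,X_j=0)\ge c$ for $i\ne j$. Also $\sum_{j\sim i}1/\deg j\in[1/2,2]$. So $R_i^{in}$ is within constant factors of $p_i$, and $R_i^{out}$ is within constant factors of $\bar p_i$. ∎

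**Property 2.** The best fair gain is $\Theta(N)$ on the mesh, on a line cut into disjoint adjacent pairs, and on a ring whose loads have a fixed period $k$ dividing $N$.

*Proof.* The upper bound follows from $R_i\le1$. For the lower bound, by (1) and (2), it suffices to find a fair vector with all $p_i\ge c$. Take $s=1$ in Property 1(a).

On the mesh, the node with $p_i=1$ has $\bar p_i\ge c$, and every other node has a neighbor average at least as large. A pair is a mesh of two nodes. On the ring, every node is within distance $k$ of a node with $p_i=1$. In each case Property 1(b) completes the proof. ∎

### B. Fairness Across One Link

From now on the nodes form a line and $\mathbf p$ is a nonzero fair vector. Summing the fairness conditions over nodes $1,\dots,i$ gives

$$a_{i,i+1}=a_{i+1,i}.\tag{3}$$

Define

$$
v_i=\frac{2\lambda_i^2}{p_i}\ge2\lambda_i^2,\qquad
m_i=\frac{\lambda_i^2}{1+\lambda_i},\qquad
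\sigma_i=\frac{\lambda_i(\lambda_{i-1}+\lambda_{i+1})}{v_i}.
$$

For $3\le i\le N-2$ we have $\tau_i=\lambda_i\sigma_i$. Call node $i$ *inner* if $6\le i\le N-5$, and call a link inner if both its ends are.

For an event $E$ put $\rho(E)=\pi(E)/\pi^0(E)$. Write events on $(X_{i-1},X_i,X_{i+1})$ as words, with $*$ for an unspecified state, and set

$$
\theta_i^-=\frac{(1-\nu)\rho(100)+\nu\rho(101)}{\rho(*01)},\qquad
\nu=\frac{\lambda_i+\lambda_{i+1}}{2+\lambda_i+\lambda_{i+1}}.
$$

Define $\theta_i^+$ by the same formula on $(X_{i+2},X_{i+1},X_i)$.

**Property 3.** On every inner link,

$$
v_{i+1}-v_i=\lambda_im_{i-1}\,\theta_i^--\lambda_{i+1}m_{i+2}\,\theta_i^+.\tag{4}
$$

*Proof.* Relabel $i-1,\dots,i+2$ as $0,1,2,3$. Let $q_j=p_j/2$ and $\pi_{st}=\pi(X_1=s,X_2=t)$. The flows entering the pair from outside are

$$
l_t=q_1\lambda_0\,\pi(X_0=1,X_1=0,X_2=t),\qquad
r_s=q_2\lambda_3\,\pi(X_1=s,X_2=0,X_3=1).
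$$

By (3), $a:=q_2\lambda_1\pi_{10}=q_1\lambda_2\pi_{01}$.

In stationarity, the net probability flow $J$ is the same on all four sides of the cycle $00\to10\to11\to01\to00$:

$$
J=\lambda_1\pi_{00}+l_0-\pi_{10}=\pi_{01}-\lambda_2\pi_{00}-r_0,
$$

$$
J=\lambda_2\pi_{10}+a+r_1-\pi_{11}=\pi_{11}-\lambda_1\pi_{01}-a-l_1.
$$

Put $\Delta=\lambda_2\pi_{10}-\lambda_1\pi_{01}$. The first line gives $(\lambda_1+\lambda_2)J=\lambda_2l_0-\lambda_1r_0-\Delta$. The second gives $2J=\Delta+r_1-l_1$. Eliminating $J$,

$$
\Delta=\big[(1-\nu)\lambda_2l_0+\nu l_1\big]-\big[(1-\nu)\lambda_1r_0+\nu r_1\big].
$$

Multiply by $\lambda_1\lambda_2/a$. The left side becomes $v_2-v_1$. Using $a=q_1\lambda_2\pi_{01}$, the first bracket becomes

$$
\lambda_0\lambda_1\,\frac{(1-\nu)\lambda_2\pi(100)+\nu\pi(101)}{\pi(*01)}.
$$

This equals $\lambda_1m_0\theta^-$, because $\lambda_2\pi^0(100)=\pi^0(101)=\frac{\lambda_0}{1+\lambda_0}\pi^0(*01)$. The second bracket is its mirror image. ∎

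The next property controls (4) even when the cooperation probabilities are large.

**Property 4.**

(a) For adjacent $i,j\in[3,N-2]$, $\;v_i\le v_j+\lambda_j(\lambda_{j-1}+\lambda_{j+1})$. In particular $|v_i-v_j|\le2\beta^2$.

(b) Let the link $(i,i+1)$ be inner. Suppose that $\sigma_j\le\sigma$ for $i-1\le j\le i+2$, and that $\lambda_j\le\Lambda$ for $i-2\le j\le i+3$. With $\delta=\sigma\min(1,\Lambda)$,

$$
(1+\delta)^{-3}\le\theta_i^\pm\le(1+\delta)\big(1+(3+\sigma)\delta\big).
$$

*Proof.* (a) Let $M=\lambda_i^2\lambda_j^2/[(1+\lambda_i)(1+\lambda_j+\tau_j)]$. By (2), $a_{ij}\ge M/v_j$ and $a_{ji}\le M(1+\sigma_j)/v_i$. So (3) gives $v_i\le v_j(1+\sigma_j)$.

(b) We treat $\theta_i^-$; the other case is symmetric. Since $\tau_j/(1+\lambda_j)\le\delta$, (2) gives

$$
\rho(100),\ \rho(101)\ge(1+\delta)^{-2},\qquad
\rho(*01)\ge(1+\delta)^{-1},\qquad
\rho(101)\le(1+\sigma)^2.
$$

For $j=i\pm1$, (1) gives $R_j\le\tau_j\max_{l\sim j}x_l\le\lambda_j\delta$, and hence $x_j\le(1+\delta)b_j^0$. Each of the events $100$ and $*01$ requires one node to be busy and some others to be idle. Harris's inequality and (2) therefore give $\rho(100),\rho(*01)\le1+\delta$.

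Finally, $\nu\le\min(1,\Lambda)$. So the numerator of $\theta_i^-$ is at most $1+\delta+\nu\sigma(2+\sigma)\le1+(3+\sigma)\delta$. Both bounds follow. ∎

When $v_i$ is large we have a finer description. Put

$$
\xi_i=\lambda_im_{i-1}-\lambda_{i+1}m_{i+2},\qquad
\omega_i=m_im_{i+1}\Big(\frac1{1+\lambda_i}+\frac1{1+\lambda_{i+1}}\Big).
$$

**Property 5.** There is a continuous function $\psi$ of five loads such that, on every inner link,

$$
v_{i+1}-v_i=\xi_i+\frac{\eta_i}{v_i}+O(v_i^{-2}),\qquad
\eta_i=\psi(\lambda_{i-2},\dots,\lambda_{i+2})-\psi(\lambda_{i+3},\dots,\lambda_{i-1}).\tag{5}
$$

Moreover, summing over inner links,

$$
W(\mathbf p)=\sum_i\Big(\frac{\omega_i}{v_i}+O(v_i^{-2})\Big)+O(1).\tag{6}
$$

*Proof.* By Property 4(a), $1/v_j=1/v_i+O(v_i^{-2})$ for $|j-i|\le2$. By (2), $\pi$ and $\pi^0$ then differ by $O(1/v_i)$ on events involving only these five nodes.

Let $Q$ and $Q^0$ be the generators with and without cooperation. For an event $E$ on $(X_{i-1},X_i,X_{i+1})$, solve $Q^0h=\pi^0(E)-1_E$ with $\pi^0(h)=0$. The solution is a function of these three states, and it depends continuously on their three loads only. From $\pi(Qh)=0$ we get

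$$
\pi(E)-\pi^0(E)=\sum_{j=i-1}^{i+1}\frac{\lambda_j^2}{v_j}\,
\pi\Big[(1-X_j)(\lambda_{j-1}X_{j-1}+\lambda_{j+1}X_{j+1})\,\nabla_jh\Big],
$$

where $\nabla_jh$ is the change of $h$ when $X_j$ goes from 0 to 1. On the right, replacing $v_j$ by $v_i$ and $\pi$ by $\pi^0$ costs $O(v_i^{-2})$. Since $\rho(*01)\ge c$, we obtain

$$
\lambda_im_{i-1}\theta_i^-=\lambda_im_{i-1}+\psi(\lambda_{i-2},\dots,\lambda_{i+2})/v_i+O(v_i^{-2})
$$

for a continuous $\psi$. This formula, its mirror image and (4) give (5).

By (1) and (3), the link $(i,i+1)$ contributes $a_{i,i+1}\big(\frac1{1+\lambda_i}+\frac1{1+\lambda_{i+1}}\big)$ to $W$, which is $O(1)$. On an inner link,

$$
a_{i,i+1}=\frac{\lambda_i\lambda_{i+1}^2}{v_{i+1}}\,\pi(X_i=1,X_{i+1}=0)=\frac{m_im_{i+1}}{v_i}+O(v_i^{-2}).
$$

This proves (6). ∎

### C. Solution for Periodic Loads

For a nonconstant pattern $(\lambda_1,\dots,\lambda_k)$ with $k\ge3$, extended periodically, let

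$$
A_+=\sum_{j=1}^km_j\lambda_{j+1},\qquad A_-=\sum_{j=1}^k\lambda_jm_{j+1},\qquad\Gamma=A_+-A_-.
$$

Then $\Gamma$ is the sum of $\xi_i$ over one period. It is also twice the signed area of the polygon with vertices $(m_j,\lambda_j)$. Reversing the pattern exchanges $A_+$ and $A_-$.

**Definition 2 (Tilted pattern).** Let $\Lambda$ be the largest entry of the pattern. If $k\ge4$, put $\sigma=\max_j(\lambda_{j-1}+\lambda_{j+1})/(2\lambda_j)$. If $k=3$, put $\sigma=\Lambda'/(2\Lambda-\Lambda')$, where $\Lambda'$ is the sum of the other two entries. Let $\delta=\sigma\min(1,\Lambda)$. The pattern is *tilted* if

$$
\max\Big(\frac{A_+}{A_-},\frac{A_-}{A_+}\Big)>(1+\delta)^4\big(1+(3+\sigma)\delta\big).\tag{7}
$$

For $k=3$, a Vandermonde determinant gives

$$
\Gamma=\frac{(\lambda_1-\lambda_2)(\lambda_1-\lambda_3)(\lambda_2-\lambda_3)}{(1+\lambda_1)(1+\lambda_2)(1+\lambda_3)}.
$$

The following patterns are therefore tilted.

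- Any three distinct loads, multiplied by a small enough factor $t$. Here $\sigma$ is fixed and $\delta\to0$, while $|\Gamma|$ and $A_\pm$ all have exact order $t^3$.
- Any two distinct loads together with a large enough third load $\Lambda$. Here $\sigma\to0$, while $|\Gamma|$ and $A_\pm$ all have exact order $\Lambda$.
- The pattern $(1,0.1,0.01)$. The left side of (7) exceeds $3.5$ and the right side is below $1.5$.

**Property 6.** For a tilted pattern with $\Gamma>0$ there is $\epsilon_0>0$ such that the following holds. Suppose that $i$ and $i+k$ are inner, and that the loads of nodes $i-2,\dots,i+k+2$ are within $\epsilon_0$ of consecutive terms of the periodic pattern. Then every nonzero fair vector has $v_{i+k}\ge v_i+\epsilon_0$.

*Proof.* First let these loads match the pattern exactly. We claim that $\sigma_j\le\sigma$ for $i-1\le j\le i+k+1$. For $k\ge4$ this follows from $v_j\ge2\lambda_j^2$. For $k=3$ we have $\lambda_j(\lambda_{j-1}+\lambda_{j+1})\le\Lambda\Lambda'$, and node $j$ or one of its neighbors has load $\Lambda$. Property 4(a) then gives $v_j\ge2\Lambda^2-\Lambda\Lambda'$, which proves the claim.

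Summing (4) over $k$ links and using Property 4(b) and (7),

$$
v_{i+k}-v_i\ge A_+(1+\delta)^{-3}-A_-(1+\delta)\big(1+(3+\sigma)\delta\big)>0.
$$

Each bound used is a continuous function of the listed loads and does not involve $\mathbf p$. So a positive lower bound survives small perturbations of these loads. ∎

**Theorem 1 (Periodic loads).** Let the loads on the line repeat a tilted pattern of length $k$. Then

$$
W_N=\frac{\omega_1+\dots+\omega_k}{|\Gamma|}\,\ln N+O(1).
$$

Number the nodes in the direction that makes $\Gamma>0$. Then every fair vector has $p_n=O(1/n)$. Every fair vector with $\max_ip_i=1$ satisfies, at inner nodes,

$$
p_n=\frac{2k\lambda_n^2}{\Gamma n}+O\Big(\frac{\ln n}{n^2}\Big).
$$

*Proof.* Let $\mathbf p\ne0$ be fair. Property 6 gives $v_n\ge cn$ at inner nodes. With Property 1(b), this gives $p_n=O(1/n)$ at all nodes. Summing (5),

$$
v_n=v_6+\Gamma n/k+O(\ln n).
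$$

Since $v_6>0$ and $v_n\ge cn$,

$$
\frac1{v_n}\le\frac{k}{\Gamma n}+O\Big(\frac{\ln n}{n^2}\Big).\tag{8}
$$

The $\omega_n$ are periodic, so (6) yields the upper bound on $W_N$.

Now let $\max_i p_i=1$; such a fair vector exists by Property 1(a). By Property 1(b), some inner node has $v_n=O(1)$. This forces $n=O(1)$, and hence $v_6=O(1)$. Then (8) holds with equality, which gives the formula for $p_n$ and the matching lower bound on $W_N$. ∎

**Understanding the decay.** On a ring, fairness says only that $a_{i,i+1}-a_{i+1,i}$ has the same value on every link. A node may receive more help from one side and repay it to the other. On a line this value must be zero. Each period then adds about $\Gamma$ to $v$, and cooperation fades.

The bound $p_n=O(1/n)$ tolerates small changes of the loads, because Property 6 does. If we slightly raise the load of a heaviest node near the far end, it becomes the unique most loaded node, yet its cooperation probability is $O(1/N)$. So the rule that the most loaded node cooperates fully, proposed in [1] for the mesh, does not carry over to the line.

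### D. Solution for Random Loads

With i.i.d. loads the mean of $\xi_i$ is zero, and $v$ behaves like a random walk that must stay positive. Below, $\mathbb P$ and $\mathbb E$ refer to the loads. The vector $\mathbf p$ may be chosen with knowledge of all of them.

**Theorem 2 (Random loads).** Let the loads be i.i.d. in $[\alpha,\beta]\subset(0,\infty)$, and suppose that the support of their law contains all entries of some tilted pattern. Let $\Sigma$ be the covariance matrix of $(\lambda_1,m_1)$. Then $\det\Sigma>0$ and, in distribution,

$$
\frac{W_N}{\sqrt N}\longrightarrow
\frac{\mathbb E\,\omega_1}{\sqrt{2\det\Sigma}}\int_0^1\frac{dt}{B_t-\min_{[0,1]}B},
$$

where $B$ is standard Brownian motion. The limit is almost surely positive and finite.

For example, the theorem covers loads that are uniform on $[0.01,1]$.

*Proof.* Extend the loads to an i.i.d. sequence indexed by $\mathbb Z$, and let $\mathcal F_n$ be generated by $(\lambda_j)_{j\le n}$.

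*(i) Martingale form of the recursion.* The sequences $\xi_i$ and $\eta_i$ are bounded functions of $\lambda_{i-2},\dots,\lambda_{i+3}$. Both have mean zero, by reflection symmetry. For such a sequence $f_i$, put

$$
\gamma_i^f=\sum_{j\ge i}\mathbb E[f_j|\mathcal F_i]-\sum_{j<i}\big(f_j-\mathbb E[f_j|\mathcal F_i]\big).
$$

Only boundedly many terms are nonzero, so $\gamma_i^f$ is bounded. Moreover,

$$
f_i+\gamma^f_{i+1}-\gamma^f_i=\sum_j\big(\mathbb E[f_j|\mathcal F_{i+1}]-\mathbb E[f_j|\mathcal F_i]\big).
$$

The right side is bounded, $\mathcal F_{i+1}$-measurable and centered given $\mathcal F_i$. Call it $d_i$ when $f=\xi$, and $e_i$ when $f=\eta$. With bars denoting means, direct computation gives

$$
d_i=(\lambda_{i+1}-\bar\lambda)(m_i-\bar m)-(m_{i+1}-\bar m)(\lambda_i-\bar\lambda),
\qquad\mathbb E d_i^2=2\det\Sigma.
$$

A pattern with at most two values has zero area, so the support has at least three points. The function $\lambda\mapsto\lambda^2/(1+\lambda)$ is strictly convex. Hence $\Sigma$ is positive definite, and $(\bar\lambda,\bar m)$ lies at positive distance from the graph of this function. It follows that $\mathbb E[d_i^2|\mathcal F_i]\ge c_0>0$. Since $d_i$ is bounded and centered, we also have $\mathbb P(d_i\ge c_1|\mathcal F_i)\ge c_1$ for some $c_1>0$.

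For a nonzero fair vector put $z_i=v_i+\gamma_i^\xi+\gamma_i^\eta/v_i+C_0$, with the constant $C_0$ large enough that $z_i\ge1$. Then $z_i=v_i+O(1)$, and (5) gives, on inner links,

$$
|z_{i+1}-z_i-d_i-e_i/z_i|\le C_1/z_i^2.\tag{9}
$$

*(ii) A lower envelope for all fair vectors.* The $z_i$ may depend on all the loads, so we compare them with an adapted process. Define

$$
F_n(w)=w+d_n+\frac{e_n}w-\frac{C_1}{w^2},\qquad
\phi(w)=w-K\ln w,\qquad K=\frac{16C_1}{c_0}.
$$

Choose $z_*\ge\max(1,4K)$ so large that $F_n$ is increasing on $[z_*,\infty)$ and, for $w\ge z_*$,

$$
\frac w2\le F_n(w)\le2w,\qquad
F_n(w)-w\ge d_n-\frac{c_1}2,\qquad
\mathbb E[(F_n(w)-w)^2|\mathcal F_n]\ge\frac{c_0}2.
$$

Note that $1/2\le\phi'\le1$ on $[z_*/2,\infty)$.

Orient the tilted pattern so that $\Gamma>0$. For $L\ge6$, let $T_n$ be the event that $\lambda_{n-L+1},\dots,\lambda_n$ are within $\epsilon_0$ of the first $L$ terms of its periodic extension. This event has positive probability. Put $I=\{L,\dots,N+1-L\}$. On $T_n$, for $n\in I$, Properties 6 and 4(a) give $v_n\ge\epsilon_0L/k-O(1)$, with the error independent of $L$. Fix $L$ so that this implies $z_n\ge z_*+1$.

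Set $w_L=z_*$ and, for $n\ge L$,

$$
w_{n+1}=\begin{cases}
z_*+1_{T_{n+1}},&w_n=z_*,\\
\max\{z_*+1_{T_{n+1}},\,F_n(w_n)\},&w_n>z_*.
\end{cases}
$$

This process is adapted and has bounded increments. By (9) and induction, every nonzero fair vector satisfies

$$
w_n\le\max(z_n,z_*),\qquad n\in I.\tag{10}
$$

Let $Y_n=\phi(w_n)-\phi(z_*)$, so that $0\le Y_n\le w_n$. Put $\zeta_n=\phi(F_n(w_n))-\phi(w_n)$ if $w_n>z_*$, and $\zeta_n=0$ otherwise. Then

$$
Y_{n+1}-Y_n\ge\zeta_n,\qquad
\zeta_n=d_n+O(1/w_n),\qquad
\mathbb E[\zeta_n|\mathcal F_n]\ge0.\tag{11}
$$

For the last inequality, use $\phi''\ge K/(4w^2)$ on $[w/2,2w]$. When $w_n>z_*$, Taylor's formula bounds the conditional mean below by $(Kc_0/16-C_1)/w_n^2=0$. Thus $Y$ is a nonnegative submartingale, with increments bounded by some constant $M$.

*(iii) The envelope is rarely small.* We claim that

$$
\mathbb P(w_n\le h)\le Ch/\sqrt n\qquad(h>0,\ n\ge L).\tag{12}
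$$

As $w_n\ge1$, we may assume $h\ge1$.

We have $\mathbb E[F_n(w)^2|\mathcal F_n]=w^2+O(1)$ for $w\ge z_*$. Hence $\mathbb Ew_n^2\le Cn$ and $\mathbb EY_n\le C\sqrt n$. Next, for every $i\ge L$,

$$
\mathbb E\Big[\sum_{j=i}^{i+L-1}(Y_{j+1}-Y_j)^2\,\Big|\,\mathcal F_i\Big]\ge c.\tag{13}
$$

Indeed, if $w_i>z_*$, then $Y_{i+1}-Y_i\ge c_1/4$ with conditional probability at least $c_1$. If $w_i=z_*$, the event $T_{i+L}$ is independent of $\mathcal F_i$ and forces $Y_{i+L}-Y_i\ge1/2$.

Let $r=h+(L+1)M$. Define $g(y)=y^2$ for $0\le y\le r$, and $g(y)=2ry-r^2$ for $y>r$. This function is convex and increasing, so

$$
\mathbb E[g(Y_{j+1})-g(Y_j)]\ge\mathbb E[(Y_{j+1}-Y_j)^2;\ Y_j\le r-M].
$$

If $w_i\le h$, then $Y_j\le r-M$ for $i\le j<i+L$. Summing and using (13),

$$
c\sum_{i=L}^n\mathbb P(w_i\le h)\le L\,\mathbb Eg(Y_{n+L})\le2Lr\,\mathbb EY_{n+L}\le Ch\sqrt n.
$$

The update maps of $w$ are nondecreasing and form a stationary sequence, and $w$ starts at its least state. So $w_n$ is stochastically nondecreasing in $n$. Every term of the sum is therefore at least $\mathbb P(w_n\le h)$, which proves (12).

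Let $w'_n$ be the same construction run from the right end. It depends only on $(\lambda_j)_{j\ge n}$, so $w_n$ and $w'_{n+1}$ are independent. For $L\le n\le N-L$, put $H_n=c\max(w_n,w'_{n+1})$ with $c$ small. By (10), Property 4(a) and (12), all nonzero fair vectors satisfy

$$
v_n\ge H_n\ge c,\qquad\text{where}\quad
\mathbb P(H_n\le h)\le\frac{Ch^2}{\sqrt{n(N-n)}}.
$$

Integrate this bound against $2h^{-3}$ and against $h^{-2}$, and use $\sum_n(n(N-n))^{-1/2}=O(1)$. For every $\varepsilon>0$ we obtain

$$
\mathbb E\sum_nH_n^{-2}=O(\ln N),\qquad
\mathbb E\sum_n\Big(\frac1{H_n}-\frac1{\varepsilon\sqrt N}\Big)_+\le C\varepsilon\sqrt N.\tag{14}
$$

*(iv) Every fair vector lies above a random walk.* Let

$$
U_n=\sum_{i=1}^{n-1}\xi_i=\sum_{i=1}^{n-1}d_i+O(1),\qquad D_n=U_n-\min_{j\in I}U_j.
$$

By (11), $Y_{n+1}-Y_n\ge d_n+\mu_n$, where $\mu_n=\zeta_n-\mathbb E[\zeta_n|\mathcal F_n]-d_n$ is a martingale difference of size $O(1/w_n)$. By (12), $\mathbb E\mu_n^2=O(n^{-1/2})$. Doob's inequality shows that the partial sums of $\mu_n$ over $I$ are uniformly $O_{\mathbb P}(N^{1/4})$.

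Since $Y\ge0$, (10) gives

$$
v_n\ge Y_n-O(1)\ge U_n-\min_{L\le j\le n}U_j-O_{\mathbb P}(N^{1/4}).
$$

Reflection changes both the sign of $\xi$ and the direction of summation. So the mirror argument gives the same bound with the minimum over $j\ge n$ in $I$. Hence, uniformly over $n\in I$ and over nonzero fair vectors,

$$
v_n\ge D_n-o_{\mathbb P}(\sqrt N).\tag{15}
$$

*(v) Some fair vector follows this walk.* Let $h=N^{0.45}$, and use Property 1(a) to take a fair vector with $\max_ip_i=1/h$. Then $z_n\ge ch$ on $I$. By Property 1(b), $\min_Iz_n\le Ch$.

Cut $I$ into blocks of length $\ell=\lceil N^{0.3}\rceil$. Within a block, $1/z_i$ varies by $O(\ell/h^2)$. Summing (9), the oscillation of $z_n-U_n$ over $I$ is at most

$$
C\Big(\frac1h\sum_{\text{blocks }J}\Big|\sum_{i\in J}e_i\Big|+\frac{N\ell}{h^2}+\frac\ell h+1\Big).
$$

This bound does not depend on the vector. The $e_i$ are bounded martingale differences, so its mean is $O\big(N/(h\sqrt\ell)+N\ell/h^2\big)=O(N^{0.4})$. For this vector, therefore, uniformly on $I$,

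$$
v_n=D_n+o_{\mathbb P}(\sqrt N).\tag{16}
$$

*(vi) Passing to the limit.* For $\varepsilon>0$ put

$$
Z_{N,\varepsilon}=\frac1N\sum_{n=L}^{N-L}\frac{\omega_n}{\max(D_n/\sqrt N,\ \varepsilon)}.
$$

In (6), the links outside this range contribute $O(1)$. For the others, write

$$
\frac1{v_n}=\frac1{\max(v_n,\varepsilon\sqrt N)}+\Big(\frac1{v_n}-\frac1{\varepsilon\sqrt N}\Big)_+ .
$$

The map $x\mapsto1/\max(x,\varepsilon)$ is nonincreasing and Lipschitz. So (14), (15) and (16) give, for each fixed $\varepsilon$,

$$
Z_{N,\varepsilon}-o_{\mathbb P}(1)\le\frac{W_N}{\sqrt N}\le Z_{N,\varepsilon}+E_{N,\varepsilon}+o_{\mathbb P}(1),
$$

where $E_{N,\varepsilon}\ge0$ and $\mathbb E E_{N,\varepsilon}\le C\varepsilon$.

The rescaled partial sums of stationary ergodic martingale differences with variance $\kappa^2\in(0,\infty)$ converge in law to $\kappa B$ [12, Section 18]. This applies to $d_i$, and hence to $U$, with $\kappa^2=2\det\Sigma$. By the law of large numbers, the measures with mass $\omega_n/N$ at $n/N$ converge to $\mathbb E\omega_1$ times Lebesgue measure on $[0,1]$. Therefore, in distribution,

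$$
Z_{N,\varepsilon}\longrightarrow\mathbb E\omega_1\int_0^1\frac{dt}{\max\big(\kappa(B_t-\min B),\ \varepsilon\big)}.
$$

As $\varepsilon\downarrow0$, the right side increases to the stated limit, which is positive. It remains to check that the limit is finite. The variable $B_t-\min B$ has the law of $\max(\sqrt t\,|G_1|,\sqrt{1-t}\,|G_2|)$ for independent standard normals $G_1,G_2$. Its reciprocal thus has mean at most $(t(1-t))^{-1/4}(\mathbb E|G_1|^{-1/2})^2$, which is integrable in $t$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## IV. Discussions & Conclusion

Fairness is a local condition, but on a line it ties together the cooperation probabilities of distant nodes. Under the assumptions of Theorems 1 and 2, the best gain per node tends to zero, at rates $\ln N/N$ and $1/\sqrt N$ respectively. Deleting every second link raises the total gain to order $N$. For periodic loads with whole periods, so does adding the one link that closes the ring.

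*Scope of the results.* Condition (7) is sufficient, and we do not claim that it is necessary. Its only role is to exclude long stretches of high cooperation, on which the expansion (5) does not determine the sign of the drift. We have not settled whether every pattern of three distinct loads gives a logarithmic gain. The decay can also be slow. For the pattern $(1,0.1,0.01)$, $v$ is at least 2 at the heavy nodes and its asymptotic slope is about $0.012$ per node, so the effect concerns lines of hundreds of nodes or more.

*Other topologies.* Our proofs use the fact that, on a line, fairness at every node implies fairness on every link. On a planar grid, tasks can circulate around small cycles, but the net flow across each cut must still vanish. Whether the gain per node tends to zero on a grid with random loads is an open question.
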